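# Centripetal Acceleration in RMSProp and Adam: Removing Cycles Does Not Give Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Dai, Zhang and Cheng analysed centripetal acceleration for gradient descent, but trained their GAN by placing it inside RMSProp. We ask whether it still leads the iterates to an equilibrium there, and show that it need not. For every choice of hyperparameters there is a smooth convex–concave game with a unique equilibrium on which plain gradient descent converges, while RMSProp or Adam with centripetal acceleration escapes to infinity. This holds for simultaneous and alternating updates, with exact gradients and with arbitrarily small or decaying learning rates. Conversely, under explicit conditions on the coefficients and for small steps, escape is the only way in which the simultaneous method can fail on a monotone game.

## 1 Introduction

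Training a generative adversarial network (GAN) [8] is a game
$$\min_\theta\max_\phi V(\theta,\phi),$$
in which gradient methods tend to circle around equilibria. Peng, Dai, Zhang and Cheng [16] counter this by adding to each gradient a multiple of its latest change. They call the two versions *simultaneous* and *alternating centripetal acceleration* (SCA and ACA). For gradient descent the effect is well understood. Exact convergence conditions on bilinear games are known [20]. The special case of optimistic descent [5] has last-iterate rate $O(t^{-1/2})$ on every Lipschitz monotone game with an equilibrium [3, 9].

The GAN experiment of [16], however, passes the adjusted gradient to RMSProp [19], and that paper also suggests Adam [11]. Its theorems cover neither combination. We therefore ask two questions. Does centripetal acceleration still remove cycles inside an adaptive optimizer? If so, do the iterates converge?

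Our contributions are the following.

1. Convergence fails for every choice of hyperparameters, even on convex–concave games that plain gradient descent solves. The iterates leave along a widening helix. For SCA with constant parameters, this happens from an open set of initial points.
2. Cycles are nevertheless removed. Under suitable conditions, every SCA trajectory in a monotone game either converges to an equilibrium, with gradient norm $O(t^{-1/2})$, or tends to infinity with bounded gradients.
3. On bilinear games, both adaptive methods converge globally and linearly under such conditions.

**Outline.** Section 2 defines the methods and discusses earlier work. Section 3 states the results, and Section 4 examines their thresholds on a simple game. Section 5 concludes.

## 2 Adaptive Centripetal Acceleration Methods

Write $w=(\theta,\phi)\in\mathbb R^n$ and $\xi=(\nabla_\theta V,-\nabla_\phi V)$. If $V$ is convex–concave, then $\xi$ is *monotone*, meaning $\langle\xi(w)-\xi(w'),w-w'\rangle\ge0$, and its zeros are the Nash equilibria. At step $t$ the players observe
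$$x_t=\xi(\theta_t,\phi_t)\quad\text{(SCA)},\qquad x_t=\big(\nabla_\theta V(\theta_t,\phi_t),\,-\nabla_\phi V(\theta_{t+1},\phi_t)\big)\quad\text{(ACA)}.$$
With all operations coordinatewise, *Adam-SCA* and *Adam-ACA* are
$$
\begin{aligned}
G_t&=x_t+\tfrac{\beta}{\alpha}(x_t-x_{t-1}),\\
m_t&=\gamma_1m_{t-1}+(1-\gamma_1)G_t,\qquad v_t=\gamma_2v_{t-1}+(1-\gamma_2)G_t^2,\\
w_{t+1}&=w_t-\alpha u_t,\qquad u_t=m_t/\sqrt{v_t+\varepsilon^2}.
\end{aligned}\tag{2.1}
$$
Here $\alpha,\varepsilon>0$, $\beta\ge0$ and $\gamma_1,\gamma_2\in[0,1)$. We take $x_{-1}=x_0$, $m_{-1}=0$, and $v_{-1}$ any nonnegative multiple of the all-ones vector $\mathbf 1$. The case $\gamma_1=0$ gives RMSProp-SCA and RMSProp-ACA. As in TensorFlow's RMSProp, $\varepsilon$ is inside the square root. All our proofs also allow Adam's bias correction.

We first give the intuition. Put
$$H(x)=\sum_i\Big(\sqrt{x_i^2+\varepsilon^2}-\varepsilon\Big),\qquad N(x)=\nabla H(x)=\frac{x}{\sqrt{x^2+\varepsilon^2}}.$$
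When gradients change slowly, (2.1) follows the flow $\dot w=-N(\xi(w))$. In a monotone game this flow satisfies $\frac{d}{dt}H(\xi)=-\langle\dot w,\dot\xi\rangle\le0$. Unlike the gradient flow, it may increase the distance to the equilibrium.

On a loop of radius $R$, centripetal acceleration lowers $H$ by an amount of order $1/R$. A fixed loop therefore cannot persist. A helix whose $k$-th turn has radius $k^2$, however, loses only a finite amount in total. The main difficulty is to fit such a helix into a convex–concave game.

**Related works.** Optimistic and extragradient methods with adaptive scaling are analysed in [2, 6, 14]. These papers use AdaGrad or AMSGrad scaling, or take $\gamma_2$ close to one depending on the horizon or the problem. Outside the strongly convex–concave case they assume bounded iterates, which [2] points out as a weakness. We show that for (2.1) this assumption can be false.

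Feng, Ou and Wang [7] study Adam locally in zero-sum games and show that it is unstable on bilinear ones. Gradient descent shares that failure, and centripetal acceleration repairs it. Normalizing a skewed sequence of gradients is known to cause uphill motion in online and stochastic problems [10, 17]. Our helix uses the same bias, but generates the sequence from one deterministic smooth game.

Several tools are borrowed. The function $H$ and the first-order expansion of Adam appear in [4, 7], and $H(\nabla f)$ serves as a Lyapunov function in [15]. Building a counterexample by interpolation follows [18]. Lemma 3.2 combines saddle-function interpolation [12, 13] with the saddle envelope [1].

## 3 Divergence and Convergence in Monotone Games

All proofs are in Appendix A. The letters $c,C$ denote positive constants that may change from line to line.

### 3.1 Divergence of Adam-SCA and Adam-ACA

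The first lemma provides the helix $W$ and the gradient $x$ along it.

**Lemma 3.1.** *Let $\varepsilon=1$ and $M>0$. There are $c,C,E>0$, $\bar s\ge1$ and a smooth curve $x:[\bar s,\infty)\to\mathbb R^{13}$ with*
$$\|x\|\le M,\quad\|x'\|\le C,\quad\langle x,\mathbf 1\rangle\ge c,\quad\langle N(x),\mathbf 1\rangle\le-c,\quad H(x(s))=E+s^{-1/4},$$
*such that $W(s)=-\int_{\bar s}^sy^2N(x(y))\,dy$ satisfies $\langle x(s),W(s)\rangle\ge cs^3-C$. Moreover, for $\bar s\le a<b$ and $\tau=b-a$, the quantity $q=\langle x(b)-x(a),W(b)-W(a)\rangle$ satisfies*
$$q\ge c\,b^2\tau\,(a^{-1/4}-b^{-1/4})\ge\tfrac c4\,b^{3/4}\tau^2,\tag{3.1}$$
$$q\ge\tfrac14a^{3/4}\tau^2\qquad\text{if }\tau\le\pi.\tag{3.2}$$

The second lemma turns prescribed gradients into a game.

**Lemma 3.2.** *Consider a family of points $(\theta_i,\phi_i)$ and affine functions $\ell_i(\theta,\phi)=\langle g_i,\theta\rangle-\langle h_i,\phi\rangle+\chi_i$ with $\|g_i\|,\|h_i\|\le M$. Suppose that for all $i,j$,*
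$$(\ell_i-\ell_j)(\theta_i,\phi_j)\ge\tfrac1{2L}\big(\|g_i-g_j\|^2+\|h_i-h_j\|^2\big).\tag{3.3}$$
*Then some convex–concave $C^1$ function $V$ has $\xi(\theta_i,\phi_i)=(g_i,h_i)$ for all $i$, $\|\xi\|\le2M$, and*
$$\langle\xi(w)-\xi(w'),w-w'\rangle\ge\tfrac1L\|\xi(w)-\xi(w')\|^2\quad\text{for all }w,w'.\tag{3.4}$$

Property (3.4) is cocoercivity. It implies that $\xi$ is $L$-Lipschitz. If an equilibrium exists, it also implies that plain gradient descent converges from every point, for every step size below $2/L$.

Our main theorem allows schedules $\alpha_t,\beta_t$ in (2.1).

**Theorem 3.3.** *Fix $\varepsilon,\gamma_1,\gamma_2,v_{-1}$ and any $L,M>0$. Let $\alpha_t>0$ be nonincreasing with $\sum\alpha_t=\infty$, and let $\beta_t\alpha_{t-1}/\alpha_t$ be bounded. There is a convex–concave $V:\mathbb R^{13}\times\mathbb R^{13}\to\mathbb R$ such that:*

1. *$\xi$ satisfies (3.4), and $\|\xi\|\le M$ everywhere.*
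2. *There is a unique Nash equilibrium $w^*$, and $\xi(w)=\nu(w-w^*)$ near it for some $\nu>0$.*
3. *Started at $w_0=0$, both Adam-SCA and Adam-ACA satisfy, for all $t$,*
$$\|\xi(w_t)\|\ge c,\qquad\langle w_t,\mathbf 1\rangle\ge c\sum_{j<t}\alpha_j-C.$$

Thus the iterates and their running averages both diverge. The theorem includes $\beta=0$, optimism ($\beta=\alpha$), and the ratio $\beta/\alpha=1000$ used in [16]. Since $L$ is arbitrary, no step-size bound in terms of $L$ prevents the failure. Since $M$ may be far smaller than $\varepsilon$, arbitrarily weak adaptivity is enough to cause it.

The escaping trajectory can also be made attracting.

**Proposition 3.4.** *For Adam-SCA with constant $\alpha,\beta$, there is a game with properties 1 and 2 in which the inequalities in 3 hold for every $w_0$ in a neighborhood of $0$.*

### 3.2 Absence of Cycles

From now on the parameters are constant. Put $K=\beta/\alpha$ and $\Gamma_i=\gamma_i/(1-\gamma_i)$.

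**Theorem 3.5.** *Suppose that $\gamma_1<\gamma_2$ and $K>\Gamma_1+\frac12$. There is $c_0=c_0(K,\gamma_1,\gamma_2)>0$ with the following property. Let $\xi:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz with a zero, and let $\alpha L\sqrt n\le c_0\varepsilon$. Then along every trajectory of Adam-SCA the gradients are bounded, and either*

1. *$w_t$ converges to a zero of $\xi$, with $\|\xi(w_t)\|=O(t^{-1/2})$, or*
2. *$\|w_t\|\to\infty$.*

By Theorem 3.3 the second case does occur. It can be excluded by assumptions on the game.

**Corollary 3.6.** *In Theorem 3.5, the first case always holds if $\|\xi(w)\|\to\infty$ as $\|w\|\to\infty$. If $\xi$ is affine, possibly singular, then $w_t$ converges linearly to a zero.*

On bilinear games, alternation lowers the threshold by one half.

**Proposition 3.7.** *Suppose that $\gamma_1<\gamma_2$ and $K>\Gamma_1$. There is $c_0=c_0(K,\gamma_1,\gamma_2)>0$ such that, on every bilinear game with matrix $A$ that has an equilibrium, Adam-ACA with $\alpha\|A\|\sqrt n\le c_0\varepsilon$ converges linearly to an equilibrium from every initial point.*

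## 4 A Simple Bilinear Game

The thresholds on $K$ cannot be lowered. Take $V=\theta\phi$ and $\eta=\alpha/\varepsilon$. Linearized at the origin, the map from $x$ to $\varepsilon u$ has transfer function
$$T(z)=\frac{(1-\gamma_1)\big(z+K(z-1)\big)}{z-\gamma_1}=1+(K-\Gamma_1)(z-1)+O\big((z-1)^2\big).$$
The eigenvalues near one solve $(z-1)^2=-\eta^2T(z)^2$ for SCA and $(z-1)^2=-\eta^2zT(z)^2$ for ACA. Respectively,
$$|z|^2=1-2\big(K-\Gamma_1-\tfrac12\big)\eta^2+O(\eta^3),\qquad|z|^2=1-2(K-\Gamma_1)\eta^2+O(\eta^3).$$
Below either threshold the equilibrium is therefore unstable for all small steps. In particular, simultaneous optimism ($K=1$) is insufficient once $\gamma_1>1/3$.

## 5 Conclusion

Inside RMSProp or Adam, centripetal acceleration can rule out cycles, but no choice of its coefficient guarantees convergence on convex–concave games.

Our counterexample depends on the hyperparameters, and we do not know whether one game defeats all of them. The positive results need $\alpha L$ small compared with $\varepsilon$, which default settings usually violate. For ACA they cover only bilinear games.

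## References

1. H. Attouch, R. Wets. A convergence theory for saddle functions. *Trans. AMS*, 1983.
2. A. Beznosikov, A. Alanov, D. Kovalev, M. Takáč, A. Gasnikov. On scaled methods for saddle point problems. arXiv:2206.08303.
3. Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
4. M. Cattaneo, J. Klusowski, B. Shigida. On the implicit bias of Adam. *ICML*, 2024.
5. C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. *ICLR*, 2018.
6. Z. Dou, Y. Li. On the one-sided convergence of Adam-type algorithms in non-convex non-concave min-max optimization. arXiv:2109.14213.
7. Y. Feng, W. Ou, X. Wang. Understanding dynamics of Adam in zero-sum games: an ODE approach. arXiv:2605.19392.
8. I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
9. E. Gorbunov, A. Taylor, G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. *NeurIPS*, 2022.
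10. S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
11. D. Kingma, J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
12. E. Krauss. A representation of maximal monotone operators by saddle functions. *Rev. Roumaine Math. Pures Appl.*, 1985.
13. V. Krivchenko, A. Gasnikov, D. Kovalev. Convex-concave interpolation and application of PEP to the bilinear-coupled saddle point problem. *Russian J. Nonlinear Dynamics*, 2024.
14. M. Liu et al. Towards better understanding of adaptive gradient algorithms in generative adversarial nets. *ICLR*, 2020.
15. C. Maddison, D. Paulin, Y. W. Teh, A. Doucet. Dual space preconditioning for gradient descent. *SIAM J. Optim.*, 2021.
16. W. Peng, Y.-H. Dai, H. Zhang, L. Cheng. Training GANs with centripetal acceleration. arXiv:1902.08949.
17. S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
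18. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
19. T. Tieleman, G. Hinton. Lecture 6.5: RMSProp. Coursera, 2012.
20. G. Zhang, Y. Yu. Convergence of gradient methods on bilinear zero-sum games. *ICLR*, 2020.

## Appendix A. Proofs in Section 3

### A.1 Proof of Lemma 3.1

For smooth curves $x,y$ on $[a,b]$,
$$\Big\langle x(b)-x(a),\int_a^by\Big\rangle=\tau\int_a^b\langle x',y\rangle+B(x,y),\tag{A.1}$$
where
$$B(x,y)=-\frac12\iint_{[a,b]^2}\langle x'(s)-x'(\tilde s),\,y(s)-y(\tilde s)\rangle\,ds\,d\tilde s .$$
The form $B$ is bilinear, and
$$|B(x,y)|\le\tau^4\sup\|x''\|\,\sup\|y'\|.\tag{A.2}$$

**Step 1: a polynomial model.** Let $f(s)=\cos s+\cos(2s-\pi/4)$ and $F(s)=(f(s+2\pi j/13))_{j=1}^{13}$. A bar denotes the mean over a period. For a trigonometric polynomial of degree at most 12, the average over these 13 shifts equals the mean. Hence $F\perp\mathbf 1$ and $\|F\|^2=13$.

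Let $H_6$ be the degree-six Taylor polynomial of $H$, with gradient $N_5(x)=x-\frac12x^3+\frac38x^5$. For $\sigma>0$, the value $E=H_6(\sigma F(s))$ is independent of $s$.

Put $S_k=\overline{f^k\sin s}$. Since $\overline{f^kf'}=0$, we have $\overline{f^k\sin(2s-\pi/4)}=-S_k/2$. Thus for $k\le5$,
$$
\begin{aligned}
-\Big\langle F(b)-F(a),\int_a^bF^k\Big\rangle
&=-13\int_0^\tau\overline{\big(f(\cdot+y)-f(\cdot-y)\big)f^k}\,dy\\
&=13S_k\int_0^\tau(2\sin y-\sin2y)\,dy=13S_k(1-\cos\tau)^2 .
\end{aligned}
$$
For $k=1,3,5$, expand $f^k\sin s$ into terms $\cos^{k-l}s\,\sin s\,\cos^l(2s-\pi/4)$. For odd $l$ only odd frequencies occur. For even $l$ the last factor has only frequencies divisible by four. So only $(k,l)=(5,2)$ contributes, giving $S_1=S_3=0$ and
$$S_5=10\,\overline{\big(\tfrac14\sin2s+\tfrac18\sin4s\big)\cdot\tfrac12(1+\sin4s)}=\tfrac5{16}.$$
As $H_6(\sigma F)$ is constant, (A.1) yields
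$$B\big(\sigma F,-N_5(\sigma F)\big)=\tfrac{195}{128}\sigma^6(1-\cos\tau)^2.\tag{A.3}$$

**Step 2: closed loops.** For small $\sigma$ and $(\mu,e)$ near $(0,0)$, define $X(s)=\mu\mathbf 1+r(s)\sigma F(s)$, where $r(s)>0$ solves $H(X(s))=E+e$. The left side is strictly convex in $r$, with its minimum at $r=0$. Hence $r$ is unique, smooth in $(s,\mu,e)$, and $2\pi/13$-periodic in $s$.

First take $\mu=e=0$ and divide the equation by $\sigma^2$. It becomes analytic in $(\sigma,r,s)$ and reduces to $r^2=1$ at $\sigma=0$. The value $r=1$ solves it up to $O(\sigma^6)$. By the implicit function theorem, $r=1+O(\sigma^6)$ in $C^2$.

Thus $X$ and $N(X)$ differ from $\sigma F$ and $N_5(\sigma F)$ by $O(\sigma^7)$ in $C^2$. By (A.2), $B(X,-N(X))$ differs from (A.3) by $O(\sigma^8\tau^4)$. Also
$$\langle N(X),\mathbf 1\rangle=-\tfrac{13}2\sigma^3\overline{f^3}+O(\sigma^5),\qquad\overline{f^3}=\tfrac34\cos\tfrac\pi4>0 .$$
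For a fixed small $\sigma$ we obtain
$$\|X\|<M,\qquad\langle N(X),\mathbf 1\rangle\le-c,\qquad B(X,-N(X))\ge c\tau^4\quad(\tau\le\pi).\tag{A.4}$$
By continuity and (A.2), these bounds persist for $|\mu|,|e|\le e_0$, for some $e_0>0$.

Let $\Pi$ be the projection onto $\mathbf 1^\perp$. Shifting $s$ by $2\pi/13$ permutes the coordinates of $X$ cyclically. Hence $Y(s)=-\int_0^s\Pi N(X)$ is $2\pi$-periodic. Since $H(X)$ is constant and $X(b)-X(a)\perp\mathbf 1$, (A.1), (A.4) and periodicity give, for all $a,b$,
$$\langle X(b)-X(a),Y(b)-Y(a)\rangle\ge c\,\omega^4,\qquad\omega=\operatorname{dist}(b-a,2\pi\mathbb Z).\tag{A.5}$$

**Step 3: the helix.** Write $X_\lambda,Y_\lambda$ for the curves with $(\mu,e)=(e_0-\lambda,\lambda)$. Set $\lambda(s)=s^{-1/4}$ and $x(s)=X_{\lambda(s)}(s)$. For large $\bar s$, the five stated properties of $x$ hold.

Suppose that $\tau\le\pi$. On $[a,b]$, the pair $(x,W'/a^2)$ is within $O(1/a)$ of $(X_{\lambda(a)},-N(X_{\lambda(a)}))$ in $C^2$. So $B(x,W')\ge0$ for large $\bar s$, by (A.2) and (A.4). Moreover,
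$$\langle x',W'\rangle=-s^2\tfrac d{ds}H(x)=\tfrac14s^{3/4}.$$
Now (A.1) gives (3.2), which implies (3.1) in this case.

For general $a<b$, put $\Lambda=\lambda(a)-\lambda(b)\ge\frac14b^{-5/4}\tau$. The derivative of $s^2(Y_{\lambda(s)}(s)-Y_{\lambda(s)}(a))$ is $\Pi W'(s)+O(s)$. Therefore
$$
\begin{aligned}
\Pi(W(b)-W(a))&=b^2\big(Y_{\lambda(b)}(b)-Y_{\lambda(b)}(a)\big)+O(b\tau),\\
\Pi(x(b)-x(a))&=X_{\lambda(b)}(b)-X_{\lambda(b)}(a)+O(\Lambda).
\end{aligned}
$$
The components along $\mathbf 1$ contribute $\Lambda\langle W(b)-W(a),\mathbf 1\rangle\ge c\Lambda b^2\tau$ to $q$. Using (A.5) and then Young's inequality,
$$
\begin{aligned}
q/b^2&\ge c\omega^4+c\Lambda\tau-C\omega(\tau/b+\Lambda)-C\Lambda\tau/b\\
&\ge c\Lambda\tau-C\big((\tau/b)^{4/3}+\Lambda^{4/3}+\Lambda\tau/b\big).
\end{aligned}
$$
If $\tau\ge\pi$, each subtracted term is $O(\bar s^{-1/12})\Lambda\tau$. This proves (3.1) for large $\bar s$.

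Finally, $\Pi W(s)=O(s^2)$ and $\langle W(s),\mathbf 1\rangle\ge c(s^3-\bar s^3)$. Hence $\langle x,W\rangle\ge cs^3-C$. ∎

### A.2 Proof of Lemma 3.2

Put $\theta_i'=\theta_i-g_i/L$, $\phi_i'=\phi_i-h_i/L$ and $\ell_i'=\ell_i+(\|g_i\|^2-\|h_i\|^2)/(2L)$. Expanding the squares turns (3.3) into $\ell_j'(\theta_i',\phi_j')\le\ell_i'(\theta_i',\phi_j')$. Define
$$U(\theta,\phi)=\sup_p\Big\{\sum_jp_j\ell_j'(\theta,\phi_j')-M\Big\|\phi-\sum_jp_j\phi_j'\Big\|\Big\},$$
where $p$ ranges over finitely supported probability vectors. Then
$$U(\theta,\phi_i')\ge\ell_i'(\theta,\phi_i'),\qquad U(\theta_i',\phi)\le\ell_i'(\theta_i',\phi).$$
The expression in braces is affine in $\theta$ and jointly concave in $(p,\phi)$. Thus $U$ is finite, convex–concave and $M$-Lipschitz in each variable. Its monotone operator $\mathcal T=\partial_\theta U\times\partial_\phi(-U)$ satisfies $(g_i,h_i)\in\mathcal T(\theta_i',\phi_i')$.

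Now let
$$V(\theta,\phi)=\min_{\theta'}\max_{\phi'}\Big\{U(\theta',\phi')+\tfrac L2\|\theta-\theta'\|^2-\tfrac L2\|\phi-\phi'\|^2\Big\}.$$
The inner problem has a unique saddle point $w'$, characterized by $L(w-w')\in\mathcal T(w')$. As a function of $\theta$, $V$ is the Moreau envelope of a convex function. After exchanging min and max, the same holds for $-V$ as a function of $\phi$.

Hence $V$ is convex–concave and $\xi(w)=L(w-w')\in\mathcal T(w')$. This gives the prescribed values and the bound on $\xi$. Monotonicity of $\mathcal T$ gives (3.4), and in particular $V$ is $C^1$. ∎

### A.3 Proof of Theorem 3.3

Rescale so that $\varepsilon=1$, assume $M\le1$, and apply Lemma 3.1 with $M/4$. We will choose $s_0\ge\bar s$ large, and then an integer $t_*$ large. Define
$$s_t=s_0\quad(t\le t_*),\qquad s_{t+1}^3=s_t^3+3\alpha_t\quad(t\ge t_*).$$
Feed $x_t=x(s_t)\in\mathbb R^{13}$ into (2.1), and call the resulting iterates $\theta_t$, with $\theta_0=0$. We construct a game in which both players observe exactly $x_t$. In Steps 1 and 2, constants do not depend on $s_0$ or $t_*$.

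**Step 1: the iterates follow the helix.** Fix $\gamma\in(\max(\gamma_1,\gamma_2),1)$. From $b^3-a^3\ge b^2(b-a)$ and the schedule assumptions,
$$\|x_t-x_{t-j}\|\le Cj/s_t^2,\qquad\|G_t-x_t\|\le C/s_t^2,\qquad s_t^2/s_{t-j}^2\le1+Cj.$$
So $\|G_{t-j}-x_t\|\le C(1+j)/s_t^2$, and $(m_t,v_t)=(x_t,x_t^2)+O(s_t^{-2}+\gamma^t)$. For large $t_*$ it follows that
$$\|u_t-N(x_t)\|\le C/s_t^2\qquad(t\ge t_*).\tag{A.6}$$
Since $\alpha_t=\int_{s_t}^{s_{t+1}}s^2ds$ for $t\ge t_*$, summation gives
$$\theta_k-\theta_l=W(s_k)-W(s_l)+O(|s_k-s_l|)\qquad(k,l\ge t_*).\tag{A.7}$$

**Step 2: interpolation along the helix.** Put $H_k=H(x_k)$ and
$$\chi_k=\tfrac12\sum_{j\ge k}\alpha_j(H_j-H_{j+1}),\qquad\ell_k(\theta,\phi)=\langle x_k,\theta-\phi\rangle+\chi_k.$$
Attach $\ell_k$ to both points $(\theta_k,\theta_k)$ and $(\theta_{k+1},\theta_k)$. Condition (3.3) becomes
$$D^\iota_{k,l}:=\langle x_k-x_l,\theta_{k+\iota}-\theta_l\rangle+\chi_k-\chi_l\ge\|x_k-x_l\|^2/L,\qquad\iota\in\{0,1\}.$$

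Let $k,l\ge t_*$ be distinct. Let $a<b$ be the numbers $s_k,s_l$ in increasing order, with $\tau,q$ as in Lemma 3.1. The steps are nonincreasing, so $\alpha_k/s_k^2\le C\tau$. By (A.6) and Taylor's formula,
$$\alpha_k\langle x_k-x_l,u_k\rangle=\alpha_k(H_k-H_l)+O(\tau^2).$$
Together with (A.7), this gives
$$D^\iota_{k,l}\ge q+Z-C\tau^2,\qquad Z=\chi_k-\chi_l-\iota\alpha_k(H_k-H_l).$$

We claim that $Z\ge-\frac23q$ for large $s_0$. If $\tau>\pi$, then $|Z|\le2\alpha_0$, and (3.1) suffices.

If $\tau\le\pi$, put $e=\frac14a^{-13/4}$ and $T=(b^3-a^3)/3$, the sum of the steps between the two indices. Uniformly as $s_0\to\infty$, these steps satisfy $H_j-H_{j+1}=(1+o(1))e\alpha_j$, and (3.2) gives $q\ge(1-o(1))eT^2$. There are two cases.

- If $k>l$, then $Z\ge\chi_k-\chi_l\ge-(\frac12+o(1))eT^2$.
- If $k<l$, then $\alpha_k\le T$ and $Z\ge e(\frac12\alpha_k^2-\alpha_kT)-o(1)eT^2\ge-(\frac12+o(1))eT^2$.

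This proves the claim. Since $q\ge cs_0^{3/4}\tau^2$ and $\|x_k-x_l\|\le C\tau$, we can fix $s_0$ so large that
$$D^\iota_{k,l}\ge\|x_k-x_l\|^2/L+q/4.\tag{A.8}$$

**Step 3: the initial segment.** If $k,l\le t_*$, both sides of (3.3) vanish. For $l>t_*$, convexity of $H$ gives
$$-\langle N(x_0),x_l-x_0\rangle\ge s_0^{-1/4}-s_l^{-1/4}\ge c_1\|x_l-x_0\|,$$
where $c_1>0$ depends on $s_0$ but not on $t_*$. For $j<t_*$ we have $u_j=N(x_0)+O(\gamma^j)$. Hence, for $k\le t_*<l$,
$$\langle x_l-x_0,\theta_{t_*}-\theta_k\rangle\ge\|x_l-x_0\|\sum_{j=k}^{t_*-1}\alpha_j(c_1-C\gamma^j).$$
Because $\sum\alpha_j=\infty$, all these sums are nonnegative once $t_*$ is large. For $k<t_*<l$ we then have $D^\iota_{l,k}\ge D^\iota_{l,t_*}$ and $D^\iota_{k,l}\ge D^0_{t_*,l}$. So (A.8) covers these pairs too.

**Step 4: the equilibrium.** Put $\theta^*=-R\mathbf 1$ and take $0<\nu\le\min(L,M/4)$. To each point $(\theta^*+y,\theta^*+z)$ with $\|y\|,\|z\|\le1$, attach the tangent plane there of
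$$\tfrac\nu2\big(\|\theta-\theta^*\|^2-\|\phi-\theta^*\|^2\big).$$
For two such points, the left side of (3.3) is $\frac\nu2(\|y-y'\|^2+\|z-z'\|^2)$. This suffices because $\nu\le L$.

For one such plane and $\ell_k$, in either order, Lemma 3.1 and (A.7) bound the left side below by
$$\langle x_k,\theta_k-\theta^*\rangle-\nu\|\theta_k-\theta^*\|-C\ge(c-C\nu)(s_k^3+R)-C.\tag{A.9}$$
The right side of (3.3) is bounded. So (3.3) holds if $\nu$ is small and $R$ is large.

Lemma 3.2, with bound $M/2$, now gives $V$ with property 1 and the stated form near $w^*=(\theta^*,\theta^*)$. The equilibrium set is convex and $w^*$ is isolated in it, so $w^*$ is unique.

By induction, both methods observe $(x_t,x_t)$ and produce $w_t=(\theta_t,\theta_t)$. Property 3 follows from $\langle x_t,\mathbf 1\rangle\ge c$, $\langle N(x_t),\mathbf 1\rangle\le-c$ and (A.6). ∎

### A.4 Proof of Proposition 3.4

We modify the preceding data. Discard the points $(\theta_{k+1},\theta_k)$. Put $r_k=r(1+k)^{-2}$ with $0<r\le1$, and let $\nu_k=0$ for $k\le t_*$ and $\nu_k=\nu$ otherwise. To every point within $r_k$ of $w_k=(\theta_k,\theta_k)$, attach the tangent plane of
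$$\ell_k+\tfrac{\nu_k}2\big(\|\theta-\theta_k\|^2-\|\phi-\theta_k\|^2\big).$$

Condition (3.3) holds as before when $k=l$ or $k,l\le t_*$. For other pairs, (A.8), (3.1) and Step 3 leave a margin of at least $c(1+\min(k,l))^{-2}|k-l|$. The modification changes the two sides by at most $Cr_{\min(k,l)}|k-l|$. In (A.9) it costs at most $Cr(s_k^3+R)$. So Lemma 3.2 applies for small $r$.

Consider another trajectory $\tilde w_t=w_t+\delta_t$. As long as $\|\delta_j\|\le r_j$, its gradients are $x_j+\nu_j\delta_j$, where $x_j$ now stands for both blocks. Put $S_t=\sum_{j\le t}\gamma^{t-j}\|\delta_j\|$. With constants independent of $\nu$,
$$\|\tilde u_t-u_t\|\le C\nu S_t,\qquad\text{and hence}\qquad\|\delta_t-\delta_{t-j}\|\le C\nu\gamma^{-j}S_t.$$
Substitute the second bound into the moving averages. With $e_t=\nu+o(1)$ as $t\to\infty$, we obtain
$$\tilde m_t-m_t=\nu\delta_t+O(\nu e_tS_t),\qquad\tilde v_t-v_t=2\nu x_t\delta_t+O(\nu e_tS_t).$$
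Both pairs of averages lie within $O(e_t)$ of $(x_t,x_t^2)$. Therefore $\tilde u_t-u_t=\nu N'(x_t)\delta_t+O(\nu e_tS_t)$. Since $\frac12\le N'(x_t)\le1$ coordinatewise, for $\alpha\nu\le1$ we get
$$\|\delta_{t+1}\|\le(1-\alpha\nu/2)\|\delta_t\|+C\nu e_tS_t.$$

Choose $\nu$ small and $t_1$ large, so that $1-\alpha\nu/4\ge\sqrt\gamma$ and $Ce_t\le\alpha(1-\sqrt\gamma)/4$ for $t\ge t_1$. Up to time $t_1$ we have $\|\delta_t\|=O(\|\delta_0\|)$. Induction then gives $\|\delta_t\|\le C_1(1-\alpha\nu/4)^t\|\delta_0\|$. For small $\|\delta_0\|$ this is below $r_t$ for every $t$. The estimate therefore holds for all time, and $\tilde w_t$ escapes with $w_t$. ∎

### A.5 Proof of Theorem 3.5

Replace $\xi$ by $\xi(\alpha\,\cdot)/\varepsilon$. Then $\alpha=\varepsilon=1$, the ratio $K$ is unchanged, and the Lipschitz constant is $\eta=\alpha L/\varepsilon$ in the original units. Put $\delta=\eta\sqrt n$.

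In Steps 1 and 2, constants depend only on $K,\gamma_1,\gamma_2$. We consider times $t\ge t_0$, where $t_0$ may depend on the trajectory.

**Step 1: expansion of the update.** Cauchy–Schwarz and $\gamma_1<\gamma_2$ give $m_t^2\le Cv_t$. So $|u_t|\le C$ coordinatewise, and $d_t=x_t-x_{t-1}$ satisfies $\|d_t\|\le C\delta$. With $\gamma=(1+\gamma_2)/2$, define
$$\rho_t=\sqrt{1+x_t^2},\qquad p_0=\mathbf 1,\quad p_t=\sqrt{\gamma p_{t-1}^2+d_t^2},\qquad P_t=\sum_ip_{t,i}^2/\rho_{t,i}.$$
Then $\|p_t\|\le C\delta$, $|d_{t-j}|\le\gamma^{-j/2}p_t$ and $P_t\le CP_{t+1}$.

Set $x_j=x_0$ for $j<0$, and replace $m_t,v_t$ by the averages over the infinite past. This changes $u_t$ by at most a polynomial in $t$ times $\gamma_2^t$, which is eventually below $p_t^2/\rho_t^2$. With $a_{i,j}=(K-\Gamma_i)(1-\gamma_i)\gamma_i^j$, these averages are
$$x_t+\sum_{j\ge0}a_{1,j}d_{t-j}\qquad\text{and}\qquad x_t^2+2x_t\sum_{j\ge0}a_{2,j}d_{t-j}+O(p_t^2).$$
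Writing $\rho=\sqrt{1+x^2}$, Taylor's formula gives, coordinatewise,
$$u_t=N(x_t)+\sum_{j\ge0}b_j(x_t)d_{t-j}+O(p_t^2/\rho_t^2),\qquad b_j(x)=\frac{a_{1,j}}\rho-\frac{a_{2,j}x^2}{\rho^3}.$$

Let $B_j=\sum_{l\ge j}b_l$, so that $|B_j|\le C\gamma_2^j/\rho$ and $|B_j'|\le C\gamma_2^j/\rho^2$. Define $\Psi$ by $\Psi(0)=0$ and
$$\Psi'(x)=B_0(x)=\frac{(K-\Gamma_1)+(\Gamma_2-\Gamma_1)x^2}{\rho^3}.$$
Put $\chi_t=\sum_jB_j(x_t)d_{t-j}=O(p_t/\rho_t)$. Then
$$\chi_{t+1}-\chi_t=\Psi(x_{t+1})-\Psi(x_t)-\sum_jb_j(x_t)d_{t-j}+O(p_{t+1}^2/\rho_t^2).$$
Consequently $z_t=w_t+\Psi(x_t)-\chi_t$ satisfies
$$z_{t+1}=z_t-N(x_t)+O(p_{t+1}^2/\rho_t^2).\tag{A.10}$$

**Step 2: a Lyapunov function.** For small $\delta$, the contraction principle gives a unique $\hat w_t$ with $\hat w_t+\Psi(\xi(\hat w_t))=z_t$. Put $y_t=\xi(\hat w_t)$. Since $\hat w_t-w_t=\Psi(x_t)-\Psi(y_t)-\chi_t$,
$$\|y_t-x_t\|\le C\eta\|\chi_t\|\le C\delta\sqrt{P_t}.\tag{A.11}$$
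Let $f=y_{t+1}-y_t$. Then $\|f-d_{t+1}\|\le C\delta\sqrt{P_{t+1}}$ and $\sum_if_i^2/\rho_{t,i}\le CP_{t+1}$. Monotonicity at $\hat w_t,\hat w_{t+1}$, with (A.10) and (A.11), gives
$$\langle f,\,N(y_t)+\Psi(y_{t+1})-\Psi(y_t)\rangle\le C\delta P_{t+1}.$$

Expand $H$ to second order and $\Psi$ to first order between $y_t$ and $y_{t+1}$. All intermediate points are within $C\delta$ of $x_t$, and $|\Psi''|,|N''|\le C/\rho^2$. We obtain
$$H(y_{t+1})-H(y_t)\le-\sum_i\big(\Psi'-\tfrac12N'\big)(x_{t,i})\,d_{t+1,i}^2+C\delta P_{t+1}.\tag{A.12}$$
As $N'=\rho^{-3}$, we have $\Psi'-\frac12N'\ge\kappa/\rho$ with $\kappa=\min(K-\Gamma_1-\frac12,\ \Gamma_2-\Gamma_1)>0$. Also
$$\sum_id_{t+1,i}^2/\rho_{t,i}\ge(1-C\delta)P_{t+1}-\gamma P_t.$$
For small $\delta$, the quantity $\mathcal L_t=H(y_t)+\kappa\gamma P_t$ therefore satisfies
$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac12\kappa(1-\gamma)P_{t+1}.$$

In particular, $x_t$ is bounded. From here on, constants may depend on the trajectory. We have
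$$\mathcal L_t\asymp\|x_t\|^2+\|p_t\|^2,\qquad\|p_{t+1}\|^2\le C(\mathcal L_t-\mathcal L_{t+1}),\qquad w_{t+1}-w_t=-N(x_t)+O(\|p_{t+1}\|).\tag{A.13}$$

**Step 3: convergence.** Suppose that $\|w_t\|\not\to\infty$. Choose a subsequence $w_{t_k}\to\bar w$ and put $\bar x=\xi(\bar w)$. Since $p_t\to0$, for each fixed $j$ we have $x_{t_k+j}\to\bar x$ and $w_{t_k+j}\to\bar w-jN(\bar x)$. Monotonicity against a zero $w^*$ gives
$$\langle\bar x,\bar w-jN(\bar x)-w^*\rangle\ge0\quad\text{for all }j.$$
Hence $\bar x=0$, and $\zeta_t=\sqrt{\mathcal L_t}$ decreases to zero.

Put $\varphi_t=\langle x_t,w_t-\bar w\rangle\ge0$. By (A.13),
$$\varphi_{t+1}-\varphi_t\le-c\mathcal L_t+C\|p_{t+1}\|^2+\langle d_{t+1},w_t-\bar w\rangle.\tag{A.14}$$
Assume that $\|w_t-\bar w\|\le1$ for $t_k\le t\le T$. Multiply (A.14) by $\zeta_t$ and use $\|p_{t+1}\|^2\le C\zeta_t(\zeta_t-\zeta_{t+1})$. Young's inequality gives
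$$\zeta_{t+1}\varphi_{t+1}-\zeta_t\varphi_t\le-c\zeta_t^3+C(\zeta_t-\zeta_{t+1}),\qquad\text{so}\qquad\sum_{t=t_k}^T\zeta_t^3\le C\zeta_{t_k}.\tag{A.15}$$

Next, (A.10) and the definition of $z_t$ give
$$z_{t+1}=z_t-x_t+O(\zeta_t^3+\|p_{t+1}\|^2),\qquad z_t=w_t+(K-\Gamma_1)x_t+O(\zeta_t^3+\|p_t\|).$$
Expand the square and use $\varphi_t\ge0$ and $2(K-\Gamma_1)>1$. On the same time interval,
$$\|z_{t+1}-\bar w\|^2\le\|z_t-\bar w\|^2+C(\zeta_t^3+\mathcal L_t-\mathcal L_{t+1}).$$
Summing, we find
$$\|w_{T+1}-\bar w\|\le\|w_{t_k}-\bar w\|+C\sqrt{\zeta_{t_k}}.$$
For large $k$ the right side is below one, so by induction the bound holds for all $T$. Letting $k\to\infty$ proves $w_t\to\bar w$.

The argument for (A.15) now gives $\sum_{j\ge t}\zeta_j^3\le C\zeta_t$ for all large $t$. Thus $\zeta_t$ halves within $O(\zeta_t^{-2})$ steps, and $\|x_t\|\le C\zeta_t=O(t^{-1/2})$. ∎

### A.6 Proof of Corollary 3.6

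The first claim holds because the gradients are bounded.

For the second, write $\xi(w)=J(w-w^*)$. Monotonicity gives $\ker J=\ker J^T$, so $x_t$ and $d_t$ are orthogonal to $\ker J$. The component of $w_t-w^*$ orthogonal to $\ker J$ has norm at most $C\|x_t\|$. Inequality (A.14) is valid for any zero $\bar w$. With $\bar w=w^*$ it gives
$$0\le\varphi_t\le C\mathcal L_t,\qquad\varphi_{t+1}-\varphi_t\le-c\mathcal L_t+C(\mathcal L_t-\mathcal L_{t+1}).$$
Hence $\varphi_t+C\mathcal L_t$ decays geometrically. By (A.13), so does $\|w_{t+1}-w_t\|$. ∎

### A.7 Proof of Proposition 3.7

Translate and rescale so that $V=\theta^TA\phi$ and $\alpha=\varepsilon=1$. The observed gradient is then $x_t=\xi(w_t')$ with $w_t'=(\theta_{t+1},\phi_t)$. Superscripts denote the players' blocks.

Step 1 of A.5 is unchanged. Since $\theta_t=\theta_{t+1}+N(x_t^\theta)+O(p_t/\rho_t)$, Step 2 applies to $w_t'$, with $\Psi+N$ in place of $\Psi$ on the $\theta$-block. The coefficient in (A.12) becomes $\Psi'+\frac12N'$ on that block and remains $\Psi'-\frac12N'$ on the other.

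Put $Q_t=\langle N(y_t^\theta),AN(y_t^\phi)\rangle$. We have $d_{t+1}^\theta=-Au_t^\phi$, $d_{t+1}^\phi=A^Tu_{t+1}^\theta$ and $\|u_t-N(y_t)\|\le C\sqrt{P_t}$. Therefore
$$
\begin{aligned}
Q_{t+1}-Q_t&=\langle N(y^\theta_{t+1})-N(y^\theta_t),AN(y^\phi_t)\rangle+\langle A^TN(y^\theta_{t+1}),N(y^\phi_{t+1})-N(y^\phi_t)\rangle\\
&=-\sum_{i\in\theta}N'(x_{t,i})d_{t+1,i}^2+\sum_{i\in\phi}N'(x_{t,i})d_{t+1,i}^2+O(\delta P_{t+1}).
\end{aligned}
$$
So $H(y_t)-\frac12Q_t$ satisfies (A.12) with coefficient $\Psi'$ on both blocks. This coefficient is at least $\kappa/\rho$ with $\kappa=\min(K-\Gamma_1,\Gamma_2-\Gamma_1)>0$.

Since $\|N(y)\|^2\le2H(y)$, we have $|Q_t|\le\eta H(y_t)$. Thus (A.13) holds for $w_t'$ with $\mathcal L_t=H(y_t)-\frac12Q_t+\kappa\gamma P_t$. The argument of A.6 now gives linear convergence. ∎
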